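# Manifold-Aligned Gradients Determine the Data Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a manifold-aligned explanation reveal about the data manifold? The gradient of a logit supplies only one tangent direction per image. We prove that it nevertheless determines the entire manifold. For an open and dense set of the logits aligned with a closed smooth manifold, no other closed smooth manifold, of any dimension or topology, is aligned with the same logit. The conclusion is stable under imperfect alignment. For explanations near such a gradient, any two manifolds with $s$ bounded derivatives and mean fraction in tangent space at least $1-\varepsilon^2$ lie within Hausdorff distance $O(\varepsilon^{1-O(1/s)})$. Uniqueness holds once the number of derivatives exceeds the condition number of the Hessian at the critical points. This threshold is sharp, and a loss of order $1/s$ in the exponent is unavoidable. For models that are robust off the manifold, we also give a local bound with explicit, dimension-free constants.

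## 1 Introduction

Bordt, Upadhyay, Akata and von Luxburg [1] evaluate a feature attribution by the fraction of it that lies in the tangent space of the data manifold. They find that this fraction tracks human perception, and they recommend increasing it. Their experiments fix a manifold and compare explanations. Here we fix an explanation and compare manifolds.

> **Question:** If the gradient of a single logit is aligned with the data manifold, can it also be aligned with a different manifold?

**At first sight, the answer should be yes.** Take any small $(k-1)$-dimensional surface transverse to the gradient and move it by gradient ascent. It sweeps out a perfectly aligned $k$-dimensional patch. Thus, away from critical points, alignment says almost nothing locally about where the data lie.

**For closed smooth manifolds, the answer is generically no** (Sec. 4.1). The patches have to close up at critical points of the logit, and only one assembly does so smoothly. No sample is needed to identify it, nor is the dimension $k$. We then prove a quantitative version in terms of the mean fraction in tangent space, which also applies to imperfectly aligned finite networks (Sec. 4.2). The dependence on smoothness cannot be removed from either result (Sec. 4.3).

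**This changes what it means to ask for alignment.** A classifier that meets the requirement generically contains a full description of the data manifold, including the directions that play no role in its decisions. Sec. 5 develops this consequence and gives two results for manifolds that are not compact.

## 2 Related Work

**Aligned gradients.** Anders et al. [3] show that the normal part of a gradient can be changed without changing predictions on the data. Srinivas et al. [2] relate alignment to off-manifold robustness. Experiments suggest that aligned models carry generative information: robust classifiers can synthesize images [4], and training for alignment strengthens model inversion attacks [5]. We know of no earlier identifiability theorem behind these observations.

**Manifolds from several vector fields.** The class gradients of a ReLU network define leaves of dimension smaller than the number of classes [6, 7]. Vigouroux et al. [8] learn a $k$-dimensional manifold from samples using $k$ commuting fields. Two generic fields already span all directions through their Lie brackets [9]. Applied to a single field, these constructions give only curves.

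**Invariant manifolds.** A normally hyperbolic invariant manifold is unique among nearby ones [10]. We assume neither normal hyperbolicity nor proximity. Near a nonresonant equilibrium, smooth invariant manifolds in the stable or unstable directions are determined by their tangent spaces [11, 12, 13]. Lemmas 1 and 2 below are versions of this known local theory. It leaves up to $2^d$ candidates per equilibrium and concerns exact invariance. Our contributions are global uniqueness, stability under an averaged error, and the sharpness of both. The idea of comparing the linearizations at a source and a sink comes from work on centralizers [14, 15]. Putting distinguished gradient trajectories in general position follows Smale [16]; see also Belabbas [17].

## 3 Overview of our approach: Comparing manifolds under a fixed explanation

### 3.1 Background

**Manifolds.** Images lie in a closed ball $\Omega\subset\mathbb R^d$. A *closed manifold* is a compact, connected, embedded submanifold of $\Omega$ with positive dimension and no boundary. Its dimension is necessarily less than $d$. Smooth means $C^\infty$. Unless stated otherwise, $M$ is a smooth closed manifold of dimension $k$ in the interior of $\Omega$, and $\pi$ is the nearest-point projection onto $M$. We write $d_H$ for Hausdorff distance.

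Let $\mathcal C(s,R)$ be the class of closed manifolds $N$ that agree, in every ball $B(x,1/R)$ with $x\in N$, with the graph of a map $T_xN\to T_xN^\perp$ of $C^s$-norm at most $R$. Dimension and topology are not prescribed.

**Models.** A *model* is a smooth function $f:\mathbb R^d\to\mathbb R$, such as a logit or a difference of logits. After a cutoff outside $\Omega$, we may assume that $f$ and each of its derivatives are bounded. We use the topology of uniform convergence of each derivative. A model is *aligned* with $N$ if $\nabla f(x)\in T_xN$ for all $x\in N$. The models aligned with $M$ form a linear space $\mathcal A(M)$.

Every smooth $\psi:M\to\mathbb R$ has an aligned extension $\bar\psi$: multiply $\psi\circ\pi$ by a cutoff that equals one near $M$. Hence alignment places no restriction on the predictions on $M$.

### 3.2 How do we score a manifold?

For an explanation $E:\Omega\to\mathbb R^d$, we average the measure of [1] over the candidate manifold:

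$$F(E,N)=\frac1{\operatorname{vol}N}\int_N\frac{|\operatorname{proj}_{T_xN}E(x)|}{|E(x)|}\,dx,\qquad \varepsilon(E,N)=\sqrt{1-F(E,N)}.$$

The fraction is defined to be one where $E$ vanishes. Up to absolute constants, $\varepsilon$ is the root mean square angle between $E$ and $N$.

One property of the model enters our statements. Let $\kappa(f)$ be the largest condition number $\max_i|\lambda_i|/\min_i|\lambda_i|$ of the Hessian of $f$ at a critical point in $\Omega$.

## 4 Results

### 4.1 A single aligned logit determines the manifold

**Theorem 1 (Alignment identifies the data manifold).** *For every $M$ there is an open and dense set $\mathcal R(M)\subset\mathcal A(M)$ with the following property. If $f\in\mathcal R(M)$, then $\kappa(f)<\infty$, and for every integer $r>\kappa(f)$, the only closed $C^r$ manifold with which $f$ is aligned is $M$.*

We call the models in $\mathcal R(M)$ *rigid*. Appendix A defines them explicitly and proves the theorem. The idea is that a sufficiently smooth aligned manifold must contain certain trajectories that leave critical points along Hessian eigenvectors. There are finitely many of these. Generically, each one outside $M$ either leaves $\Omega$ or arrives at a maximum with a nonzero component in all $d$ eigendirections. No sufficiently smooth aligned closed manifold can contain such a trajectory.

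Some genericity is necessary. The model $\bar\psi$ is exactly constant along normal lines near $M$, so it is also aligned with the boundary of every thin tube around $M$. We return to such models in Sec. 5.3.

### 4.2 Approximate alignment determines the manifold approximately

**Theorem 2 (Manifolds with a high fraction in tangent space are close).** *For every $f\in\mathcal R(M)$ there is a number $\beta$ with the following property. For every integer $s>\beta$ and every $R$, there are a constant $C$ and a neighborhood $\mathcal U$ of $\nabla f$ in $C^s(\Omega,\mathbb R^d)$ such that*

$$d_H(N,N')\le C\,\big(\varepsilon(E,N)+\varepsilon(E,N')\big)^{1-\beta/s}$$

*for all $E\in\mathcal U$ and all $N,N'\in\mathcal C(s,R)$.*

The proof is in Appendix B. The explanation $E$ need not be a gradient, and it need not be exactly aligned with any manifold. Softplus and tanh networks are dense in $C^{s+1}(\Omega)$ [18]. Hence $\mathcal U$ contains gradients of finite networks, as well as their SmoothGrad explanations at small noise levels.

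### 4.3 The dependence on smoothness is sharp

**Theorem 3 (Rougher manifolds are not identified).** *For every $M$ and every integer $r\ge1$, there is a nonempty open set of $f\in\mathcal R(M)$ with $r<\kappa(f)<r+1$ such that:*

*(a) $f$ is aligned with a continuum of closed $C^r$ manifolds.*

*(b) For every integer $s>r$, there are $R,c>0$ and manifolds $N_n\in\mathcal C(s,R)$, different from $M$, with $\varepsilon(\nabla f,N_n)\to0$ and*

$$d_H(N_n,M)\ge c\,\varepsilon(\nabla f,N_n)^{1-r/s}.$$

The proof is in Appendix C. For these models, uniqueness holds in $C^{r+1}$ and fails in $C^r$, and the best exponent in Theorem 2 is $1-\Theta(1/s)$.

## 5 Consequences for manifold-aligned explanations

### 5.1 The fraction in tangent space is a data-free objective for manifold learning

Suppose that the data lie on $N^\star\in\mathcal C(s,R)$ and that an explanation $E\in\mathcal U$ is made public. Anyone can evaluate $F(E,N)$ on a candidate $N$ without seeing data. By Theorem 2, every $N\in\mathcal C(s,R)$ that scores at least as well as $N^\star$ satisfies

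$$d_H(N,N^\star)\le 2C\,\big(1-F(E,N^\star)\big)^{(1-\beta/s)/2}.$$

The score that certifies the quality of the explanation therefore also bounds the error with which the manifold can be recovered. This gives theoretical support to the link between alignment and model inversion observed in [5].

### 5.2 One image can replace compactness

The image of a decoder is usually not compact. Call a critical point *nonresonant* if its Hessian eigenvalues are nonzero and distinct, and none is a sum of two or more eigenvalues of its own sign, with repetitions allowed. This is an open and dense condition on the Hessian.

**Corollary (One logit and one image).** *Let $f$ be aligned with a properly embedded smooth submanifold $M\subset\mathbb R^d$. Let $q$ be a nonresonant local maximum of $f|_M$, with basin of attraction $\mathcal B\subset M$ under gradient ascent. For almost every $x\in\mathcal B$, every properly embedded smooth submanifold $N\ni x$ with which $f$ is aligned contains $\mathcal B$. If $M$ and $N$ are also connected, real analytic and of equal dimension, then $N=M$.*

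The proof is in Appendix A.4.

### 5.3 Off-manifold robustness gives explicit constants

If the logit curves less across the manifold than along it, one shared point controls a whole basin. This needs neither genericity nor bounds on higher derivatives.

**Theorem 4 (A dimension-free bound).** *Let $M,N$ be properly embedded smooth submanifolds, where $M$ has reach at least $\tau$. Let $\nabla f$ be $L$-Lipschitz, with fraction in tangent space at least $\cos\theta$ everywhere on both, where $0\le\theta<\pi/2$. Suppose that $\partial_\nu^2f(z+t\nu)\ge-\mu$ for some $\mu\ge0$, all $z\in M$, all unit normals $\nu$ at $z$, and $0\le t<\tau$.*

*Let $x(t)$ be a gradient ascent trajectory of $f|_N$ that converges to a point $q\in M$ and satisfies $|\dot x|^2\ge2\lambda(f(q)-f(x))$, where $\lambda>\mu+L\sin\theta$. Then*

$$\operatorname{dist}(x(0),M)\le 2\tan\theta\;\frac{\sqrt{2\lambda\,(f(q)-f(x(0)))}}{\lambda-\mu-L\sin\theta},$$

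*provided that the right side is less than $\tau$.*

The proof is in Appendix D. Models that are constant along normal lines, such as the idealized classifiers in Appendix B of [1], have $\mu=0$.

## 6 Conclusion

Alignment constrains one direction per image, yet generically it determines a closed smooth data manifold, with nearly linear stability. Our results concern identifiability and do not provide an efficient algorithm. They require smooth models, which excludes ReLU activations. The constant in Theorem 2 comes from a compactness argument, so the theorem describes the regime of high alignment. It makes no numerical prediction at fractions such as the $0.68$ reported in [1] for adversarial training on MNIST32. How much of the manifold can be recovered efficiently at that level remains open.

## A Proof of Theorem 1

Write $X=\nabla f$ and let $\phi_t$ be its flow. A properly embedded $C^1$ submanifold is aligned exactly when it is invariant under $\phi_t$. At a nondegenerate critical point $p$ with Hessian $H$, let $V_p^+$ and $V_p^-$ be the sums of the positive and of the negative eigenspaces. Let $W_p^+$ and $W_p^-$ be the sets of points that converge to $p$ in backward and in forward time.

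### A.1 Aligned manifolds near a critical point

We use the stable manifold theorem and Sternberg's theorem [11]. The latter states that a smooth vector field is smoothly conjugate to its linearization near a zero if the eigenvalues there are real, have one sign, and none is a sum of two or more of them.

**Lemma 1.** *At a nonresonant critical point $p$ there are unique smooth injective immersions $K_p^\pm:V_p^\pm\to\mathbb R^d$ with images $W_p^\pm$ such that*

$$K_p^\pm(y)=p+y+O(|y|^2),\qquad \phi_t(K_p^\pm(y))=K_p^\pm(e^{tH}y).$$

*In eigenvector coordinates they depend continuously on $f$, uniformly on bounded sets.*

*Proof.* Replacing $f$ by $-f$ if necessary, it suffices to treat $K=K_p^+$. For existence, apply Sternberg's theorem on the unstable manifold and extend the conjugacy by the flow.

Let $L$ be a Lipschitz constant of $X$ and $\lambda_{\min}$ the least positive eigenvalue. Choose $m\ge2$ with $m\lambda_{\min}>L$, and let $P$ be the Taylor polynomial of $K$ of degree $m-1$. The identity $X\circ K=DK\cdot Hy$ determines the coefficient of $y^\alpha$, for $|\alpha|\ge2$, from those of lower degree by inverting $\langle\alpha,\lambda\rangle I-H$. Here $\lambda$ lists the positive eigenvalues, and the matrix is invertible by nonresonance. So $P$ is unique and continuous in $f$.

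Since $\phi_t$ is $e^{Lt}$-Lipschitz and $K-P=O(|y|^m)$,

$$K(y)=\lim_{t\to\infty}\phi_t\big(P(e^{-tH}y)\big).$$

This proves uniqueness. With $y_t=e^{-tH}y$, the expression under the limit has time derivative

$$D\phi_t\,[X(P(y_t))-DP(y_t)Hy_t]=O(e^{(L-m\lambda_{\min})t}),$$

uniformly for bounded $y$ and nearby $f$. The convergence is therefore uniform, which proves continuity. ∎

**Lemma 2.** *Let $f$ be aligned with a properly embedded $C^r$ submanifold $N$. Let $p\in N$ be a nonresonant critical point with condition number less than $r$. Then $T_pN$ is spanned by eigenvectors of $H$, and*

$$N\cap W_p^\pm=K_p^\pm(T_pN\cap V_p^\pm).$$

*Proof.* The maps $D\phi_t(p)=e^{tH}$ preserve $T_pN$, which gives the first claim. For the second it again suffices to treat the positive sign.

The flow restricted to $N$ is $C^r$. Its local unstable manifold is therefore $C^r$ and tangent to $T_pN\cap V_p^+$. In the coordinates $K_p^+$, it is the graph of a $C^r$ map $h$ over this subspace, with $h(0)=0$ and $Dh(0)=0$. By invariance, the component of $h$ along an eigenvector with eigenvalue $\lambda_j$ satisfies

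$$h_j(y)=e^{t\lambda_j}h_j(e^{-tH}y),\qquad t\ge0.$$

Comparing Taylor coefficients and using nonresonance gives $h_j(y)=o(|y|^r)$. The right side is then $O(e^{(\lambda_j-r\lambda_{\min})t})$, which tends to zero. So $h=0$. Taking forward images under the flow proves the claim. ∎

### A.2 Rigid models have only one aligned manifold

A *ray* of a nonresonant critical point $p$ is a trajectory $\{K_p^+(te):t>0\}$, where $e\in V_p^+$ is a unit eigenvector. Call a point $x$ *good* if one of the following holds:

- Its forward trajectory contains a point outside $\Omega$.
- We have $x=K_q^-(y)$ for a nonresonant critical point $q\in\Omega$, where $y$ has $n$ nonzero coordinates in the eigenbasis. Here $n=k$ if $x\in M$, and $n=d$ otherwise.

Define $\mathcal R(M)$ as the set of $f\in\mathcal A(M)$ that satisfy two conditions.

**(R1)** All critical points in $\Omega$ are nonresonant and lie in the interior.

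**(R2)** Every ray of these critical points contains a good point.

Under (R1) there are finitely many critical points and rays, and $\kappa(f)<\infty$. Moreover, every half-trajectory contained in $\Omega$ converges to a critical point.

Let $f\in\mathcal R(M)$ be aligned with a closed $C^r$ manifold $N$, where $r>\kappa(f)$. Consider a ray contained in $N$. It stays in $\Omega$, so its good point has the form $K_q^-(y)$, with $q\in N$. By Lemma 2, $y$ lies in $T_qN$, and this space is spanned by eigenvectors. Hence $\dim N\ge n$. Since $\dim N<d$, *the ray lies in $M$, and $\dim N\ge k$.*

Now let $z\in N$ be noncritical, with backward limit $p$. By Lemma 2, $z\in K_p^+(S)$, where $S=T_pN\cap V_p^+\ne\{0\}$. The rays along the eigenvectors that span $S$ lie in $N$. They therefore lie in $M$, and $\dim N\ge k$. It follows that $p\in M$ and $S\subset T_pM$. Lemma 2, applied to $M$, gives $z\in M$.

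Noncritical points are dense in $N$, so $N\subset M$. Since $\dim N\ge k$, the set $N$ is open and closed in $M$. Thus $N=M$.

### A.3 Rigid models are open and dense

**Openness.** Condition (R1) is open. A critical point on $M$ is a nondegenerate critical point of $f|_M$, so it stays on $M$ under perturbations in $\mathcal A(M)$. Each eigenvector there is tangent or normal to $M$, and by continuity it keeps its type. By Lemma 2, rays in $M$ stay in $M$. By Lemma 1, a chosen point on any ray moves continuously.

It remains to check that a good point on a ray stays good. Leaving $\Omega$ is an open condition. Otherwise, $K_q^-$ is a local diffeomorphism near $y$. It maps $\mathbb R^d$ to $\mathbb R^d$ if $n=d$, and $T_qM$ to $M$ if $n=k$. Take a small closed ball around $y$ on which the $n$ coordinates are nonzero. By degree theory, any continuous map that is uniformly close to $K_q^-$ on this ball still covers a fixed neighborhood of $x$. Lemma 1 now shows that goodness persists, separately for each ray.

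**Density of (R1).** Add a small $\bar\psi$ to make $f|_M$ a Morse function. At each critical point $p\in M$, the Hessian splits into a tangential and a normal block. We can perturb the first freely by adding $\bar\psi$, with $\psi$ locally quadratic at $p$. We can perturb the second by adding a cutoff multiple of $\langle A(x-\pi x),x-\pi x\rangle$, with $A$ symmetric; its gradient vanishes on $M$. So all critical points on $M$ can be made nonresonant.

A neighborhood of $M$ then contains no other critical points. A small generic linear function, cut off near $M$ and far outside $\Omega$, makes the remaining critical points in $\Omega$ nondegenerate. Local perturbations move them off $\partial\Omega$ and make them nonresonant.

**Density of (R2).** By openness, it suffices to treat one ray $\gamma$ at a time. Let $Z=M$ if $\gamma\subset M$, and $Z=\mathbb R^d\setminus M$ otherwise. Put $n=\dim Z$. The points of $Z$ that are not good lie in finitely many smooth images of spaces of dimension less than $n$. Hence good points are dense in $Z$.

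Fix $x_0\in\gamma$ and put $x_t=\phi_t(x_0)$. Let $\nu_1(t),\dots,\nu_{n-1}(t)$ be an orthonormal normal frame of $\gamma$ in $Z$. Let $\chi$ be a narrow bump of integral one at $t=1/2$. In tubular coordinates around $\gamma$, choose functions $\psi_i$ on $Z$ that vanish on $\gamma$ and have gradient $\chi(t)\nu_i(t)$ at $x_t$. If $Z=M$, replace them by their aligned extensions. We can take their supports to be compact subsets of $\{f(x_0)<f<f(x_1)\}$ that contain no critical point, and that avoid $M$ if $Z\neq M$.

Let $\phi^a$ be the gradient flow of $f+\sum a_i\psi_i\in\mathcal A(M)$. At $(a,t)=(0,1)$, the derivative of $(a,t)\mapsto\phi_t^a(x_0)$ has the columns

$$\int_0^1\chi(t)\,D\phi_{1-t}(x_t)\,\nu_i(t)\,dt\quad(i<n),\qquad X(x_1).$$

For narrow $\chi$, these form a basis of $T_{x_1}Z$. Hence there are $(a,t)$ arbitrarily close to $(0,1)$ for which $\phi^a_t(x_0)$ is good for $f$.

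Since $f$ increases along trajectories, the forward trajectory of this point and the backward trajectory of $x_0$ avoid the perturbation. The germs of all maps $K^\pm$ are unchanged. So the point lies on the perturbed ray and is good for the perturbed model. This proves Theorem 1. ∎

### A.4 Proof of the Corollary

Lemma 2 gives $\mathcal B=K_q^-(T_qM)$. Almost every $x\in\mathcal B$ therefore has $\dim M$ nonzero coordinates. If $x\in N$, then $q\in N$. Lemma 2 gives first $T_qM\subset T_qN$ and then $\mathcal B\subset N$.

In the analytic case, the points of $M$ near which $M$ is contained in $N$ form a nonempty open set. This set is closed by the identity theorem. So $M\subset N$, and equality follows from equal dimension and connectedness. ∎

## B Proof of Theorem 2

Let $\sigma$ be the least absolute value of a Hessian eigenvalue at a critical point on $M$, and let $J$ be the number of these points. Put $L=1+\sup_M\|\nabla^2f\|$ and $\omega=2L/\sigma$. Fix an integer $m>\omega$ and set

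$$\beta=\max\{\kappa(f)+1,\;2m+k+J\omega\}.$$

Let $s>\beta$. In particular, $s-1>\kappa(f)$ and $s-2\ge m$.

**Step 1: Reduction to graphs.** Suppose that the theorem fails. Then there are $E_n\to X$ in $C^s$ and $N_n,N_n'\in\mathcal C(s,R)$ such that

$$d_H(N_n,N_n')>n\,\varepsilon_n^{1-\beta/s},\qquad \varepsilon_n=\varepsilon(E_n,N_n)+\varepsilon(E_n,N_n').\tag{1}$$

Since $\Omega$ is bounded, $\varepsilon_n\to0$. Volumes in $\mathcal C(s,R)$ are bounded, and $\sin^2\le2(1-\cos)$. So the component of $E_n$ normal to either manifold has $L^2$-norm $O(\varepsilon_n)$.

Apply the Arzelà–Ascoli theorem to the local graphs. Along a subsequence, both manifolds converge in $C^{s-1}$ to closed manifolds with which $f$ is aligned. By Theorem 1, both limits equal $M$. For large $n$, the manifolds are thus graphs $\{z+h(z)\}$ and $\{z+h'(z)\}$ of normal fields on $M$. These fields are bounded in $C^s$ and tend to zero in $C^{s-1}$.

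We now drop the index $n$, take $n$ large, and write $C$ for constants independent of $n$. To contradict (1), it suffices to show that $g=h-h'$ satisfies $\sup|g|\le C\varepsilon^{1-\beta/s}$.

**Step 2: A linear equation for $g$.** Near $M$, put $a(x)=D\pi(x)E(x)\in T_{\pi x}M$ and $b=E-a$. Define

$$Y(z)=a(z+h(z)),\qquad w(z)=b(z+h(z))-Dh(z)Y(z),$$

and define $w'$ in the same way from $h'$. At $x=z+h(z)$ we have $w=[I-(I+Dh)D\pi]E$. The bracket is bounded and vanishes on $T_xN$. Hence $\|w\|_{L^2}+\|w'\|_{L^2}\le C\varepsilon$.

Let $\Pi$ be the projection onto the normal space of $M$, and let $\nabla^\perp$ be the normal connection. Subtracting the two definitions and applying $\Pi$ gives

$$\mathcal Lg:=\nabla_Y^\perp g-Qg=e,\qquad e=\Pi(w'-w),$$

where, for normal vectors $\nu$,

$$Q(z)\nu=\Pi\int_0^1\big[Db-Dh'(z)\,Da\big]\big(z+h'(z)+tg(z)\big)\,\nu\,dt .$$

In $C^{s-2}$, the field $Y$ converges to $X|_M$, and $Q$ converges to the normal block of $\nabla^2f$. In particular, $\|Q\|\le L$. By Grönwall's inequality, every $C^1$ normal field $v$ satisfies, along a backward trajectory $z(-t)$ of $Y$,

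$$|v(z(0))|\le e^{LT}|v(z(-T))|+\int_0^Te^{Lt}\,|\mathcal Lv(z(-t))|\,dt.\tag{2}$$

The Gagliardo–Nirenberg inequality [19] states that

$$\|e\|_{C^m}\le C\|e\|_{L^2}^{1-\vartheta}\|e\|_{C^{s-1}}^{\vartheta},\qquad \vartheta=\frac{m+k/2}{s-1+k/2}\le\frac{2m+k}{s}.$$

Since $e$ is bounded in $C^{s-1}$, we obtain $\delta_0:=\|e\|_{C^m}\le C\varepsilon^{1-\vartheta}$.

**Step 3: Neighborhoods of the critical points.** At each critical point $p\in M$, choose coordinates $u$ that are isometric at $p$ and diagonalize the tangential Hessian $\Lambda$. Choose an orthonormal normal frame that diagonalizes the normal Hessian at $p$. Fix disjoint closed coordinate balls $B_p$ on which $\|DY-\Lambda\|\le\sigma/2$.

Outside any fixed neighborhood of the critical points, we have $\langle X,Y\rangle\ge|X||Y|/2$ and $|Y|\ge|X|/2$ for large $n$. So a backward trajectory that crosses $B_p\setminus\frac12B_p$ lowers $f$ by at least a fixed $\eta>0$. Choose coordinate cubes $D_p\subset\frac12B_p$, centered at $p$, on which $|f-f(p)|<\eta/3$. Outside these cubes, $f$ decreases along backward trajectories at a rate bounded below. Hence there is a fixed $T_0$ such that:

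(i) Every backward trajectory meets a cube within time $T_0$.

(ii) A backward trajectory that starts in $D_p$ and leaves $B_p$ meets, within a further time $T_0$, a cube $D_{p'}$ with $f(p')<f(p)$.

**Step 4: Local minima.** Let $p$ be a local minimum of $f|_M$. The field $Y$ has a zero that tends to $p$, and we center the coordinates there. Since $Y(0)=0$, the operator $\mathcal L$ acts on Taylor polynomials of degree less than $m$.

In the limit $n\to\infty$, this action is triangular with respect to degree. Its diagonal entries are $\langle\alpha,\lambda\rangle-\gamma_j$ for $|\alpha|<m$, where $\lambda$ and $\gamma$ list the tangential and normal eigenvalues. These entries are nonzero by nonresonance. The action is therefore uniformly invertible for large $n$. So the Taylor polynomial $P$ of $g$ of degree $m-1$ has coefficients of size at most $C\delta_0$.

The field $\mathcal L(g-P)=e-\mathcal LP$ has $C^m$-norm at most $C\delta_0$, and its derivatives of order less than $m$ vanish at zero. Thus $|\mathcal L(g-P)(u)|\le C\delta_0|u|^m$. Backward trajectories satisfy $|u(-t)|\le e^{-\sigma t/2}|u(0)|$.

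Apply (2) to $g-P$ and let $T\to\infty$. Since $g-P=O(|u|^m)$ and $m\sigma/2>L$, the first term vanishes and the integral is at most $C\delta_0$. Hence $|g|\le C\delta_0$ on $D_p$.

**Step 5: Saddles and maxima.** Here backward trajectories can linger arbitrarily long, so (2) alone is insufficient. Suppose that $|g|\le\delta$ on all cubes with a lower critical value, where $\delta\ge\delta_0$ and $\delta\to0$. We claim that

$$|g|\le C\delta^{s/(s+\omega)}\quad\text{on }D_p.\tag{3}$$

Let $\Delta(t)$ be the difference of two backward trajectories in $B_p$. Then $\dot\Delta=-(\Lambda+A(t))\Delta$ with $\|A\|\le\sigma/2$. The quantity $G=-\langle\Lambda\Delta,\Delta\rangle$ satisfies

$$\dot G=2\langle\Lambda\Delta,(\Lambda+A)\Delta\rangle\ge|\Lambda\Delta|^2\ge\sigma G.$$

Let $\xi$ be a unit eigenvector of $\Lambda$ with negative eigenvalue. If $\Delta(0)$ is parallel to $\xi$ and has length at least $\rho$, then $G(t)\ge\sigma\rho^2e^{\sigma t}$. Since $G$ is bounded while both trajectories are in $B_p$, one of them leaves by time $T=(2/\sigma)\log(1/\rho)+C$.

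Given $u\in D_p$ and small $\rho$, choose the sign of $\xi$ so that the points $u+i\rho\xi$, $0\le i\le s$, lie in $D_p$. At most one of these $s+1$ points has a backward trajectory that stays in $B_p$ until time $T$. At the others, (ii) and (2) give $|g|\le Ce^{LT}\delta\le C\delta\rho^{-\omega}$. Since $g$ is bounded in $C^s$, Lagrange interpolation at $s$ of them yields

$$|g(u)|\le C(\delta\rho^{-\omega}+\rho^s).$$

Taking $\rho=\delta^{1/(s+\omega)}$, or letting $\rho\to0$ if $\delta=0$, proves (3).

**Step 6: Conclusion.** Apply Steps 4 and 5 in order of increasing critical value. Then extend the bound from the cubes to $M$ by (i) and (2). We obtain

$$\sup|g|\le C\varepsilon^{(1-\vartheta)(s/(s+\omega))^J}\le C\varepsilon^{1-\vartheta-J\omega/s}\le C\varepsilon^{1-\beta/s}.$$

This contradicts (1). ∎

## C Proof of Theorem 3

**The models.** Composing a function with a diffeomorphism supported near a nondegenerate critical point can make all Hessian eigenvalues there equal to $\pm1$. Choose a Morse function $\psi$ on $M$ with this property at every critical point. Choose a smooth $w$ on $M$ that equals $r+\frac23$ at the local minima of $\psi$ and $-(r+\frac23)$ at its other critical points. Put

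$$f=\bar\psi+\tfrac12\bar w\operatorname{dist}(\cdot,M)^2\in\mathcal A(M).$$

Modify $f$ away from $M$ so that its other critical points in $\Omega$ are interior and have eigenvalues $\pm1$.

All nearby rigid models satisfy $r<\kappa<r+1$. At each local extremum on $M$, their normal eigenvalues have the sign of the tangential ones and exceed them in absolute value by a factor of more than $r+\frac12$. By Theorem 1, these models form a nonempty open set. Let $f$ now be any one of them.

**Part (a).** Choose $x\in M$ on a trajectory from a local minimum $p$ to a local maximum $q$ of $f|_M$. These are a source and a sink in $\mathbb R^d$, so all points near $x$ flow from $p$ to $q$. Let $S$ be the level set of $f$ through $x$. Displace $M\cap S$ within $S$ by flowing for a small time $\delta$ along a field that is supported near $x$ and is a unit normal to $M$ at $x$. Replace the trajectories through the old points by those through the displaced points.

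The resulting set $N_\delta$ is compact, connected and invariant. Away from $p$ and $q$ it is a smooth submanifold, locally $O(\delta)$-close to $M$ in every $C^j$. Also $c\delta\le d_H(N_\delta,M)$, and different small values of $\delta$ give different sets.

In the coordinates $K_p^+$, the flow is $(u,v)\mapsto(e^{t\Lambda}u,e^{t\Gamma}v)$ and $M=\{v=0\}$. With $\ell=\|\Lambda\|$, we have $\Gamma\succeq(r+\frac12)\ell I$. Over a neighborhood of $\{|u|=1\}$, the displaced manifold is the graph of a map $h$ whose derivatives are $O(\delta)$. The identity $h(u)=e^{-t\Gamma}h(e^{t\Lambda}u)$ extends this description to $0<|u|\le1$. Define $t(u)$ by $|e^{t(u)\Lambda}u|=1$. Differentiating the identity at fixed $t$ gives

$$|D^jh(u)|\le C_j\,\delta\,e^{(j-r-1/2)\ell t(u)}.\tag{4}$$

For $j\le r$, this tends to zero as $u\to0$. So $N_\delta$ is $C^r$ at $p$, and by the same argument at $q$.

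**Part (b).** Fix a smooth $\zeta$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For large $n$, take $\delta=e^{-(s-r-1/2)n}$ and replace $h$ by

$$h_n(u)=\zeta\big(t(u)-n/\ell\big)\,h(u).$$

Make the corresponding change at $q$, and call the result $N_n$. Since $t(e^{-t'\Lambda}u)=t(u)+t'$, the scaling argument for (4) also applies to $h_n$. As $h_n$ vanishes for $t(u)\ge n/\ell+1$, it is bounded in $C^s$ and tends to zero in $C^1$. Thus $N_n\in\mathcal C(s,R)$ for a fixed $R$.

Near $p$, alignment fails only where $n/\ell\le t(u)\le n/\ell+1$. This region has volume at most $Ce^{-n}$. On it,

$$|Dh_n(u)\Lambda u-\Gamma h_n(u)|=|\zeta'h|\le Ce^{-sn},\qquad |X|\ge c|u|\ge ce^{-n}.$$

So the angle between $X$ and $N_n$ is at most $Ce^{-(s-1)n}$. The same holds near $q$. Consequently $\varepsilon:=\varepsilon(\nabla f,N_n)\le Ce^{-(s-1/2)n}$, and

$$d_H(N_n,M)\ge c\delta\ge c\,\varepsilon^{1-r/(s-1/2)}\ge c\,\varepsilon^{1-r/s}.\qquad∎$$

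## D Proof of Theorem 4

We may assume that $x(0)\ne q$. Put

$$D=\operatorname{dist}(x,M),\qquad \rho=\sqrt{2(f(q)-f(x))/\lambda},\qquad \mu'=\mu+L\sin\theta.$$

By assumption, $|\dot x|\ge\lambda\rho$. Hence $-\dot\rho=|\dot x|^2/(\lambda\rho)\ge|\dot x|\ge\lambda\rho$, and

$$D(t)\le|x(t)-q|\le\rho(t)\le\rho(0)e^{-\lambda t}.\tag{5}$$

Where $0<D<\tau$, write $x=z+D\nu$ with $z=\pi(x)$. The angle bound on $N$, the bound on $\partial_\nu^2f$, and the angle bound on $M$ give

$$\dot D=\langle\nu,\dot x\rangle\ge\langle\nu,\nabla f(x)\rangle-|\nabla f(x)|\sin\theta\ge-\mu D-\big(|\nabla f(z)|+|\nabla f(x)|\big)\sin\theta .$$

Since $|\nabla f(z)|\le|\nabla f(x)|+LD$ and $|\nabla f(x)|\le|\dot x|/\cos\theta$, we get $\dot D\ge-\mu'D-2|\dot x|\tan\theta$. Set $K=2\lambda\tan\theta/(\lambda-\mu')$ and $W=D-K\rho$. Then

$$\dot W\ge-\mu'D+(K-2\tan\theta)\lambda\rho=-\mu'W.$$

The theorem asserts that $W(0)\le0$ whenever $K\rho(0)<\tau$. Suppose instead that $W(0)>0$. Then there is a time $t_0$ with $W(t_0)>0$ and $D<\tau$ from $t_0$ on. Indeed, take $t_0=0$ if $D<\tau$ throughout, and otherwise take $t_0$ just after the last time at which $D=\tau$. Since $W>0$ implies $D>0$, the differential inequality gives

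$$D(t)\ge W(t)\ge W(t_0)e^{-\mu'(t-t_0)}\qquad\text{for all }t\ge t_0.$$

This contradicts (5), because $\mu'<\lambda$. ∎
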